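# Online Principal Component Analysis without Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online PCA the columns $x_t$ of a matrix $X\in\mathbb R^{d\times n}$ arrive in sequence, and each must be replaced at once by a vector $y_t\in\mathbb R^\ell$. Boutsidis, Garber, Karnin and Liberty proved that $\ell=\lceil 8k/\varepsilon^2\rceil$ dimensions suffice to come within $\varepsilon\|X\|_{\mathrm F}^2$ of the error of offline rank-$k$ PCA. Their proof tracks eigenvectors in order to bound the spectral norm of a residual matrix.

We obtain the same guarantee, with the same constant, from three short calculations that use no eigenvectors and no spectral norm. The algorithm is deterministic and makes one comparison per input. The original assumption on the lengths of the inputs is not needed. We also give a short proof for the original algorithm.

## 1 Introduction

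Principal Component Analysis (PCA) looks for low-dimensional vectors that lie close to the data once they are placed isometrically in the original space. Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and let $\mathcal O_{d,k}$ be the set of $d\times k$ matrices with orthonormal columns. The least error possible in dimension $k<d$ is

$$\mathrm{OPT}_k=\min_{\Phi\in\mathcal O_{d,k}}\ \min_{y_1,\dots,y_n\in\mathbb R^k}\ \sum_{t=1}^n\|x_t-\Phi y_t\|^2=\min_P\|X-PX\|_{\mathrm F}^2. \tag{1}$$

Here $P$ ranges over orthogonal projections of rank $k$. The two expressions agree because the best $y_t$ for a given $\Phi$ is $\Phi^Tx_t$.

### 1.1 Online PCA

An online algorithm commits to $y_t\in\mathbb R^\ell$ knowing only $x_1,\dots,x_t$. Its error is

$$\mathrm{ALG}=\min_{\Phi\in\mathcal O_{d,\ell}}\sum_{t=1}^n\|x_t-\Phi y_t\|^2 .$$

We assume $X\neq0$, and also $\ell\le d$, as the definition requires. The model is due to Boutsidis, Garber, Karnin and Liberty [1]. It differs from regret minimization [2] in that a single isometry must reconstruct all the outputs. We recall three kinds of guarantee.

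#### 1.1.1 Additive error

The main theorem of [1] gives $\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_{\mathrm F}^2$ with $\ell=\lceil 8k/\varepsilon^2\rceil$. It assumes that $\|X\|_{\mathrm F}$ is known and that $\|x_t\|^2\le\|X\|_{\mathrm F}^2/\ell$ for all $t$. The algorithm projects each input onto a growing subspace and accumulates the covariance of the residuals. An inner loop moves top eigenvectors of this covariance into the subspace, which in turn changes the residuals. The analysis has six lemmas and four observations, centered on a bound for the spectral norm of the residual matrix $R$. We know of no simpler earlier proof of this theorem.

#### 1.1.2 Spectral error

Karnin and Liberty [3] give deterministic algorithms whose reconstruction error is bounded in the spectral norm. There the spectral bound is the goal. For the Frobenius objective, we show that it can be skipped.

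#### 1.1.3 Relative error

Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [4] reach error $(1+\varepsilon)\mathrm{OPT}_k$ by residual-based sampling, and Braverman et al. [5] extend their result. These algorithms are randomized, and their target dimensions contain logarithms of $n$ and of a condition number. Their guarantees therefore do not imply the theorem of [1].

### 1.2 Our contributions

Theorem 1 gives the guarantee of [1] with the same inputs and the same $\ell$, and with no assumption on $\|x_t\|$. The idea is to bound $\|XR^T\|_{\mathrm F}$ in place of $\|R\|_2$. Expanding its square shows that, in round $t$, the stored covariance has to be small only when applied to the single vector $x_t$. One matrix-vector product tests this condition, and one elimination step enforces it. The eigenvectors and the inner loop disappear. So does the feedback from the subspace to the covariance, together with the invariants that were needed to control it.

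Theorem 1 uses a new algorithm, while the statement in [1] names a particular one. We therefore also prove that exact statement (Theorem 2). This second proof keeps the spectral bound of [1], but derives it from a single invariant. Section 4 removes the need to know $\|X\|_{\mathrm F}$ and reduces time and space. No result of [1] is assumed anywhere.

Several ingredients are borrowed. The growing orthonormal basis, the inequality $\mathrm{ALG}\le\|R\|_{\mathrm F}^2$ and the counting of directions by trace come from [1]. Our Lemma 3 is a variant of Lemmas 2 and 3 there. The elimination step is Wedderburn's rank reduction, familiar from Cholesky factorization [6]. Bounding a sum through the correlation of each term with its predecessors, as in Lemma 4, is the device behind Blackwell's approachability theorem [7].

## 2 Online PCA algorithm

Algorithm 1 keeps a matrix $U$ whose nonzero columns are orthonormal, and a symmetric matrix $C$ holding the part of the input covariance that has not been eliminated.

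**Algorithm 1** Online PCA by elimination

```
input: k, ε, ‖X‖_F, and the stream x_1, ..., x_n
ℓ = ⌈8k/ε²⌉;   θ = ‖X‖_F² / ℓ
U = 0 (d × ℓ);   C = 0 (d × d)
for t = 1, ..., n do
    C ← C + x_t x_tᵀ
    v ← C x_t
    if ‖v‖ > θ ‖x_t‖ then
        C ← C − v vᵀ / (vᵀ x_t)
        if (I − UUᵀ)v ≠ 0, normalize it and put it in the first zero column of U
    end if
    output y_t = Uᵀ x_t
end for
```

We call a round in which $\|v\|>\theta\|x_t\|$ a *pivot*. A pivot puts $v$ in the column span of $U$ and changes $Cx_t$ to $v-v=0$.

**Theorem 1.** *For every $X$, $k$ and $\varepsilon>0$, Algorithm 1 outputs vectors of dimension $\ell=\lceil 8k/\varepsilon^2\rceil$ with*

$$\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_{\mathrm F}^2 .$$

Let $R$ be the matrix of residuals, defined in Section 3. Lemma 3 bounds the excess error by $2\sqrt k\,\|XR^T\|_{\mathrm F}$, and Lemma 4 gives $\|XR^T\|_{\mathrm F}^2\le2\theta\|X\|_{\mathrm F}^2$. Together they yield

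$$\mathrm{ALG}-\mathrm{OPT}_k\le\sqrt{8k\theta}\,\|X\|_{\mathrm F}=\sqrt{8k/\ell}\,\|X\|_{\mathrm F}^2\le\varepsilon\|X\|_{\mathrm F}^2. \tag{2}$$

Lemma 5 shows that the algorithm never divides by zero or runs out of columns, which finishes the proof.

The *original algorithm* of [1] starts from the same $\ell,\theta,U,C$. In round $t$, write $r=(I-UU^T)x_t$, always with the current $U$. While $\|C+rr^T\|_2\ge2\theta$, it makes a *removal*: it takes a top unit eigenvector $u$ of $C$, with eigenvalue $\lambda$, puts $u$ in the first zero column of $U$, and subtracts $\lambda uu^T$ from $C$. It then adds $rr^T$ to $C$ and outputs $U^Tx_t$.

**Theorem 2** ([1, Theorem 1])**.** *If $\max_t\|x_t\|^2\le\|X\|_{\mathrm F}^2/\ell$, the conclusion of Theorem 1 also holds for the original algorithm.*

This follows from the same calculation (2), with Lemma 6 in place of Lemmas 4 and 5.

## 3 Proofs of main lemmas

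Let $U_t$ and $C_t$ be the matrices at the end of round $t$, and let $S_t$ be the column span of $U_t$. The residual $r_t=x_t-U_tU_t^Tx_t$ is the component of $x_t$ orthogonal to $S_t$. Put $R=[r_1,\dots,r_n]$ and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$.

The first lemma applies to both algorithms. It uses only that the nonzero columns of $U$ are orthonormal and never change once written.

**Lemma 3.** $\mathrm{ALG}\le\|R\|_{\mathrm F}^2\le\mathrm{OPT}_k+2\sqrt k\,\|XR^T\|_{\mathrm F}$.

*Proof.* Fill the zero columns of $U_n$ to obtain some $\Phi\in\mathcal O_{d,\ell}$. Then $\Phi y_t=U_ty_t=x_t-r_t$, which gives the first inequality.

Let $P$ attain the minimum in (1). Since $r_t^Tx_t=\|r_t\|^2$, we have $\langle R,X\rangle=\|R\|_{\mathrm F}^2$, and so

$$0\le\|(X-PX)-R\|_{\mathrm F}^2=\mathrm{OPT}_k-\|R\|_{\mathrm F}^2+2\langle P,XR^T\rangle .$$

Now apply Cauchy–Schwarz with $\|P\|_{\mathrm F}=\sqrt k$. □

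**Lemma 4.** *Algorithm 1 satisfies $\|XR^T\|_{\mathrm F}^2\le2\theta\|X\|_{\mathrm F}^2$.*

*Proof.* The space $S_t$ contains $x_s-r_s$ for every $s\le t$, as well as the vector $v$ of every pivot so far. Since $r_t\perp S_t$,

$$\sum_{s\le t}x_s\,r_s^Tr_t=\sum_{s\le t}x_s\,x_s^Tr_t=C_tr_t. \tag{3}$$

Also $\|C_tx_t\|\le\theta\|x_t\|$, because either the test failed in round $t$ or a pivot made $C_tx_t=0$. Hence

$$\|XR^T\|_{\mathrm F}^2=\sum_{s,t}(x_t^Tx_s)(r_s^Tr_t)\le2\sum_t\sum_{s\le t}(x_t^Tx_s)(r_s^Tr_t)=2\sum_t(C_tx_t)^Tr_t\le2\theta\sum_t\|x_t\|^2 .$$

The first inequality holds because the summand is symmetric in $s,t$ and nonnegative for $s=t$. The last uses $\|r_t\|\le\|x_t\|$. □

**Lemma 5.** *In Algorithm 1, every pivot has $v^Tx_t>0$, and there are at most $\ell$ pivots.*

*Proof.* By induction, $C$ always has the form $BB^T$. Adding $x_tx_t^T$ appends a column to $B$. At a pivot, put $a=B^Tx_t$. Then $Ba=v\ne0$, so $v^Tx_t=\|a\|^2>0$, and the pivot replaces $B$ by $B(I-aa^T/\|a\|^2)$.

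Thus $\operatorname{Tr}C$ is never negative. The inputs raise it by $\|X\|_{\mathrm F}^2=\ell\theta$ in total, and each pivot lowers it by $\|v\|^2/(v^Tx_t)\ge\|v\|/\|x_t\|>\theta$. □

Theorem 1 is now proved. The next lemma is needed only for Theorem 2.

**Lemma 6.** *Suppose that $\|x_t\|^2\le\theta$ for all $t$. Then the original algorithm writes at most $\ell$ columns, these are orthonormal, and $\|XR^T\|_{\mathrm F}^2\le2\theta\|X\|_{\mathrm F}^2$.*

*Proof.* Put $Q=I-UU^T$. We claim that at all times the written columns are orthonormal and

$$0\preceq C\preceq2\theta Q. \tag{4}$$

This holds initially. Note that (4) places the range of $C$ inside that of $Q$.

At a removal, $\lambda\ge2\theta-\|r\|^2\ge\theta>0$. So $u$ lies in the range of $C$ and is orthogonal to the earlier columns. The removal multiplies each of $C$ and $Q$ on both sides by $I-uu^T$, which preserves (4). At an addition, $C+rr^T$ is positive semidefinite, has norm below $2\theta$, and has range inside that of $Q$. So (4) is again preserved.

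The additions raise $\operatorname{Tr}C$ by at most $\ell\theta$ in total, and each removal lowers it by at least $\theta$. Hence there are at most $\ell$ removals.

Finally, the matrix $2\theta Q-C$ starts at $2\theta I$ and stays positive semidefinite. It loses $r_tr_t^T$ at each addition and $(2\theta-\lambda)uu^T\succeq0$ at each removal. Therefore $RR^T\preceq2\theta I$, and $\|XR^T\|_{\mathrm F}^2\le\|R\|_2^2\|X\|_{\mathrm F}^2\le2\theta\|X\|_{\mathrm F}^2$. □

## 4 Efficient and general online PCA algorithm

Algorithm 1 is given $\|X\|_{\mathrm F}$ and stores a $d\times d$ matrix. Theorem 12 of [1] removes both requirements, with target dimension $k/\delta^3$ for a parameter $\delta\le\varepsilon$. The argument of Section 3 gives a shorter route and a better dependence on $\varepsilon$.

**Theorem 7.** *Let $0<\varepsilon<1$. There is a deterministic online algorithm, given only $k$ and $\varepsilon$, that achieves $\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_{\mathrm F}^2$ with $\ell=O(k\varepsilon^{-2}\log(2/\varepsilon))$. It uses $O(d\ell)$ space and $O(nd\ell)$ operations, counting the SVD of a $d\times m$ matrix as $O(dm^2)$ operations.*

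As in [1], we use doubling and Liberty's Frequent Directions sketch [8]. Sketching only doubles the bound in Lemma 4. We restart whenever the observed squared norm outgrows a budget, and we reuse the coordinates of runs that are too old to matter. Yin et al. [9] use a related combination for covariance sketching over sliding windows: they extract heavy singular directions from a sketch and later let them expire. The proof is in Appendix A.

## A Implementation of the algorithm of Section 4

### A.1 Matrix sketching

**Lemma 8.** *Given an integer $1\le m\le d$ and a budget $w\ge\|X\|_{\mathrm F}^2$, one can produce online at most $m$ vectors, at most one per round, with the following property. If $r_t$ is the component of $x_t$ orthogonal to the vectors produced through round $t$, then*

$$\|R\|_{\mathrm F}^2\le\mathrm{OPT}_k+4w\sqrt{k/m}.$$

*Computing these vectors and the residuals takes $O(dm)$ space and $O(ndm)$ operations.*

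*Proof.* Run Algorithm 1 with $m$ columns in $U$ and $\theta=w/m$, producing the vector $v$ at each pivot. Store $C$ through the factor $B$ of Lemma 5. If a round begins with $2m$ columns in $B$, first *shrink* $C$ as in [8]: let $\mu$ be its $m$-th largest eigenvalue, and replace each eigenvalue $\lambda$ by $\max(\lambda-\mu,0)$. One SVD of $B$ gives a new factor with fewer than $m$ columns. There are at most $n/m$ shrinks, and the other work costs $O(dm)$ per round.

A shrink keeps $C$ positive semidefinite and subtracts a positive semidefinite matrix of norm at most $\mu$ and trace at least $m\mu$. The inputs contribute trace at most $w=m\theta$. So there are still at most $m$ pivots, and the sum $E_t$ of the matrices subtracted by shrinks through round $t$ satisfies $\|E_t\|_2\le\theta$.

Identity (3) now holds with $C_t+E_t$ in place of $C_t$, and $\|(C_t+E_t)x_t\|\le2\theta\|x_t\|$. The calculation in Lemma 4 gives $\|XR^T\|_{\mathrm F}^2\le4\theta\|X\|_{\mathrm F}^2\le4w^2/m$. Apply Lemma 3. □

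### A.2 Proof of Theorem 7

Put $m=\lceil1024k/\varepsilon^2\rceil$, $L=\lceil\log_2(16/\varepsilon)\rceil$ and $\ell=2mL$. If $\ell>d$, output $x_t$ itself. Otherwise proceed as follows.

**Runs.** Let $w_t=\sum_{s\le t}\|x_s\|^2$. Start with budget $0$, and output $0$ while $w_t=0$. Whenever $w_t$ exceeds the current budget, begin a fresh run of Lemma 8 at $x_t$ with budget $2w_t$.

Successive budgets at least double, and the last is at most $2\|X\|_{\mathrm F}^2$. Their sum is therefore at most $4\|X\|_{\mathrm F}^2$. The offline optima of the runs sum to at most $\mathrm{OPT}_k$, since each run may use the optimal projection for $X$. Hence

$$\sum_t\|r_t\|^2\le\mathrm{OPT}_k+16\sqrt{k/m}\,\|X\|_{\mathrm F}^2\le\mathrm{OPT}_k+\tfrac\varepsilon2\|X\|_{\mathrm F}^2. \tag{5}$$

**Outputs.** Maintain a subspace $T\subseteq\mathbb R^d$, initially zero, and a linear isometry $f:T\to\mathbb R^\ell$. Suppose a run produces a vector $v$. If $\dim T=\ell$, first replace $T$ by the span of the $mL$ vectors produced most recently before $v$, and restrict $f$ to it. Then replace $T$ by $T+\mathbb Rv$ and extend $f$ isometrically.

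The space $T$ always contains the $mL$ most recent vectors, or all of them if there are fewer. In particular, it contains $x_t-r_t$ at the end of round $t$. Output $y_t=f(x_t-r_t)$.

**Error.** Extend the inverse of the final $f$ to some $\Phi\in\mathcal O_{d,\ell}$. The last $L$ runs produce at most $mL$ vectors, so each of these stays in $T$ and keeps its image under $f$. For every round of these runs, $x_t-\Phi y_t=r_t$.

The inputs of the earlier runs, if any, have total squared norm at most the latest of their budgets, which is at most $2^{1-L}\|X\|_{\mathrm F}^2$. Each such input has error at most $4\|x_t\|^2$, because $\|y_t\|\le\|x_t\|$. Together they contribute at most $2^{3-L}\|X\|_{\mathrm F}^2\le\frac\varepsilon2\|X\|_{\mathrm F}^2$. Adding (5) proves the error bound.

**Time and space.** Store the $mL$ most recent vectors, an orthonormal basis of $T$, and an orthonormal basis of $\mathbb R^\ell$ whose first $\dim T$ members are the images of that basis under $f$. This takes $O(d\ell)$ space. Evaluating or extending $f$ costs $O(d\ell)$. A restriction costs $O(d\ell^2)$ by Gram–Schmidt. It leaves $\dim T\le\ell/2$, and $\dim T$ grows by at most one per round, so there are at most $2n/\ell$ restrictions. Including the runs of Lemma 8, the total is $O(nd\ell)$ operations. □
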